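# Among nontrivial facets of the clique partitioning polytope, only transitivity constraints can be locally redundant

Claude

*Autonomous unpublished manuscript*

**Abstract** In the standard linear programming relaxation of the clique partitioning problem, many transitivity constraints can be discarded after a look at their own edge weights. Cutting plane algorithms add other facet-defining inequalities, and we ask which of these can be screened in the same way. We show that none can. Take any facet other than a variable bound or a transitivity constraint, and prescribe arbitrary weights among its vertices. On sufficiently many vertices, these weights extend to an instance in which removing this one inequality weakens every relaxation that consists of facets and contains all its permuted copies. For relaxations that contain the transitivity constraints and the five-vertex 2-partition inequalities, the conclusion holds for transitivity constraints as well. In this case the signs of all the remaining weights can also be prescribed, provided that the graph of positive edges is highly connected and any two vertices have many common non-neighbors. The proofs rest on a lemma on gluing two faces along an edge.

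**Keywords** Graph partitioning · Linear programming relaxation · Cutting planes · Transitivity constraints · Facets

## 1 Introduction

An instance of the clique partitioning problem (CPP for short) consists of a complete graph $(V,E)$ on $n$ vertices and weights $c\in\mathbb R^E$. We seek a partition of $V$ that maximizes the total weight of the edges inside its classes. Let $x_{ij}$ be 1 if $i$ and $j$ lie in the same class and 0 otherwise. Relaxing the formulation of Grötschel and Wakabayashi [7] gives

$$
\begin{aligned}
(\overline{\mathrm P}):\ \text{max.}\quad & \sum_{e\in E}c_ex_e\\
\text{s. t.}\quad & x_{ij}+x_{jk}-x_{ik}\le 1 && \text{for all distinct } i,j,k\in V,\\
& 0\le x_e\le 1 && \text{for all } e\in E.
\end{aligned}
$$

The inequalities in the first group are the *transitivity constraints*.

Extending an observation of Dinh and Thai [6] on modularity maximization, Miyauchi and Sukegawa [12] proved that all transitivity constraints with $c_{ij}<0$ and $c_{jk}<0$ can be removed, both from $(\overline{\mathrm P})$ and from the integer program. Further reductions of the integer program are due to Miyauchi, Sonobe and Sukegawa [11] and Koshimura et al. [10]. Sukegawa [15] recently showed that it suffices to keep the constraints with $c_{ij}+c_{jk}\ge0$ there. Each of these rules is *local*: it decides on an inequality from the weights among the vertices of that inequality.

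Exact algorithms usually strengthen $(\overline{\mathrm P})$ with other facets of the *clique partitioning polytope*, the convex hull of the incidence vectors of partitions [7,14]. A basic family is given by the *2-partition inequalities*

$$
x(S:T)-x(S)-x(T)\le \min\{|S|,|T|\}.
$$

Here $S$ and $T$ are disjoint nonempty vertex sets, and the three terms sum $x$ over the edges between $S$ and $T$, inside $S$, and inside $T$. We call this an $(|S|,|T|)$-inequality. It defines a facet if $|S|\ne|T|$ [8], and the $(1,2)$-inequalities are the transitivity constraints.

Cutting planes are far more numerous than transitivity constraints, so a local rule for them would be valuable. It is also unclear whether the known rules remain safe in their presence. Indeed, the one large slowdown observed in [12] was tentatively attributed to an interference with cut generation. To our knowledge, neither question has been studied.

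In this study, we answer the first question for all facets at once, and the second for a broad range of relaxations. Throughout, a relaxation consists of the variable bounds and a set of facets, and a *facet* is a facet-defining inequality other than $x_e\ge0$. We call a facet *indispensable* if removing it alone increases the optimal value of the relaxation.

1. Let $f$ be a facet on $r$ vertices that is not a transitivity constraint, and let $n\ge r+(r-2)\binom r2$. Any weights among the vertices of $f$ extend to an instance in which $f$ is indispensable in every relaxation containing all permuted copies of $f$ (Theorem 1).
2. Suppose that the relaxation contains the transitivity constraints and the $(2,3)$-inequalities. Then each of its facets on $r$ vertices, transitivity constraints included, can be made indispensable with its own weights and the signs of all other weights prescribed. For this we require that the positive edges form a $32r^2$-connected graph in which any two vertices have at least $2r^2$ common non-neighbors (Theorem 2).
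3. Consider a permutation-invariant relaxation that contains the transitivity constraints and whose largest facets have $r\ge4$ vertices. If one of these largest facets has two negative coefficients at some vertex, then the rule of [12] fails on an instance with $2r-1$ vertices (Theorem 3).

We note that cancelling a coefficient by adding a triangle inequality through a new vertex is a known device. It underlies edge subdivision [3] and triangular elimination [1] for the cut polytope. Compositions of clique partitioning facets are studied in [9,14], and the adjacency of triangle facets of the cut polytope in [4]. The constructions in [1,3,9,14] produce a new facet from given ones. Our task is different: we must show that a sum of facets cannot be rewritten without a specified summand, although most facets of the polytope are unknown.

## 2 Main results

### 2.1 Gluing inequalities along an edge

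We first fix the terminology. Partitions are identified with their incidence vectors, and vertex sets with their indicator vectors. An inequality $\boldsymbol a^\top\boldsymbol x\le b$ is represented by its slack $f(\boldsymbol x)=b-\boldsymbol a^\top\boldsymbol x$. We write $\boldsymbol a^f=\boldsymbol a$ and call $a^f_e$ the *coefficient* of $f$ on $e$. Let $V(f)$ be the set of endpoints of the edges with nonzero coefficient.

The function $f$ can be evaluated on the partitions of any set containing $V(f)$. It is *valid* if it is nonnegative on them, and a partition on which it vanishes is a *root*. For a set $R$ of partitions of $X$, let $I(R)$ be the space of affine functions of the edge variables of $X$ that vanish on $R$.

By the zero-lifting theorem [2,5], whether $f$ is a facet does not depend on the ground set $X\supseteq V(f)$, as long as $|X|\ge3$. The polytope is full-dimensional, so a function vanishing on all roots of a facet is a multiple of that facet. In particular, if a facet is a sum of valid functions, then each summand is a multiple of it. We do not distinguish positive multiples of a facet. The bound $x_{ij}\le1$ is not a facet, since it is the average of two transitivity constraints on $\{i,j,w\}$ for any third vertex $w$.

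Let $\mathcal F$ be the set of all facets on $V$. For $\mathcal S\subseteq\mathcal F$, we set

$$
z(\mathcal S,c)=\max\{c^\top\boldsymbol x\mid \boldsymbol x\in[0,1]^E,\ h(\boldsymbol x)\ge0\ \text{for all } h\in\mathcal S\}.
$$

Thus $f\in\mathcal S$ is indispensable in $\mathcal S$ for $c$ if $z(\mathcal S\setminus\{f\},c)>z(\mathcal S,c)$. Any reduction that discards such an $f$ weakens the bound.

Now fix an edge $e=\{i,j\}\subseteq X$. A class of a partition is *outer* if it contains neither $i$ nor $j$. For a partition $\pi$ of $X$, we put

$$
\sigma(\pi)=(x_{iw}-x_{jw})_{w\in X\setminus e}.
$$

A vector $\beta\in\mathbb R^{X\setminus e}$ is a *relation* of $R$ at $e$ if $\beta^\top\sigma(\pi)$ is constant over the members $\pi$ of $R$ with $x_e=0$. Since $\sigma(\pi)=\boldsymbol 0$ when $x_e=1$, a relation yields a function

$$
\ell_\beta=\beta_0(1-x_{ij})+\sum_{w\in X\setminus e}\beta_w(x_{iw}-x_{jw})\in I(R)
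$$

for a suitable $\beta_0$. We use the following two properties.

- $R$ is *free* at $e$ if $x_e$ takes both values on $R$ and $\boldsymbol 0$ is the only relation of $R$ at $e$.
- $R$ is *loose* at $e$ if it is free at $e$ and the outer classes of its members with $x_e=1$ span $\mathbb R^{X\setminus e}$.

The first lemma isolates what is special about transitivity constraints.

**Lemma 1** *Let $f$ be a facet, and let $R$ be the set of its roots on $X\supseteq V(f)$.*

(i) *For every edge $e$, the variable $x_e$ takes both values on $R$.*

(ii) *The facet $f$ has coefficients of both signs, and every vertex of $V(f)$ is incident with at least two nonzero coefficients.*

(iii) *If $R$ has a relation $\beta\ne\boldsymbol0$ at $e$, then $f$ is a transitivity constraint with $a^f_e>0$, and $\beta$ is supported on the vertex of $V(f)\setminus e$.*

*Proof* If (i) failed, then $f$ would be a multiple of $x_e$ or $1-x_e$, which is excluded.

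If all nonzero coefficients had the same sign, then $f$ would be minimized only where the corresponding variables are all 0 or all 1. If $\{u,v\}$ were the only edge at $u$ with nonzero coefficient, then moving $u$ into or out of the class of $v$ would show that $x_{uv}$ is constant on $R$. Both cases contradict (i), which proves (ii).

For (iii), the function $\ell_\beta$ is a nonzero multiple of $f$, so we may assume $f=\ell_\beta$. Consider the partition into two classes that separates $i$ from $j$ and puts $w$ with $i$ exactly when $\beta_w<0$. Validity gives $\beta_0\ge\sum_w|\beta_w|$. Hence

$$
f=\Bigl(\beta_0-\sum_w|\beta_w|\Bigr)(1-x_{ij})+\sum_{w:\beta_w\ne0}|\beta_w|\bigl(1-x_{ij}+\operatorname{sgn}(\beta_w)(x_{iw}-x_{jw})\bigr)
$$

is a nonnegative combination of transitivity constraints with positive coefficient on $e$. Being a facet, $f$ is one of them. □

The next lemma is our main tool.

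**Lemma 2** *Let $X_1\cap X_2=e=\{i,j\}$, and let $R_1$ and $R_2$ be sets of partitions of $X_1$ and $X_2$. Let $R$ consist of the partitions of $X_1\cup X_2$ whose restrictions lie in $R_1$ and $R_2$. Suppose that $x_e$ takes both values on $R_1$, that $R_2$ is free at $e$, and that one of the following holds.*

(a) *$R_1$ is free at $e$.*

(b) *$R_2$ is loose at $e$, and no nonzero relation of $R_1$ at $e$ is orthogonal to all outer classes of the members of $R_1$ with $x_e=1$.*

*Then every $h\in I(R)$ can be written as $h_1+h_2$ with $h_1\in I(R_1)$ and $h_2\in I(R_2)$. If $h$ is valid, then so are $h_1$ and $h_2$.*

*Proof* Put $U_1=X_1\setminus e$ and $U_2=X_2\setminus e$, and write

$$
h=h_1'+h_2'+\sum_{u\in U_1,\,v\in U_2}\alpha_{uv}x_{uv},
$$

where $h_1'$ and $h_2'$ involve only the edges of $X_1$ and $X_2$, respectively. We regard $\alpha$ as a bilinear form on $\mathbb R^{U_1}\times\mathbb R^{U_2}$ and show that $\alpha=0$.

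Let $\pi\in R_1$ and $\rho\in R_2$ agree on $x_e$, and let $\pi\vee\rho\in R$ be their finest common extension. Merging an outer class $C$ of $\pi$ with an outer class $B$ of $\rho$ gives another member of $R$ and changes $h$ by $\alpha(C,B)$. Thus

$$
\alpha(C,B)=0. \tag{1}
$$

Suppose that $x_e=0$ in $\pi$ and $\rho$. Let $C_i$ and $C_j$ be the sets of vertices of $U_1$ in the classes of $i$ and $j$, and let $O(\pi)=U_1\setminus(C_i\cup C_j)$. Define $B_i$, $B_j$ and $O(\rho)$ in the same way. Since $\sigma(\pi)=C_i-C_j$ and $\sigma(\rho)=B_i-B_j$, we have

$$
\begin{aligned}
0=h(\pi\vee\rho)&=h_1'(\pi)+h_2'(\rho)+\alpha(C_i,B_i)+\alpha(C_j,B_j)\\
&=h_1'(\pi)+h_2'(\rho)+\tfrac12\alpha\bigl(\sigma(\pi),\sigma(\rho)\bigr)+\tfrac12\alpha\bigl(U_1-O(\pi),\,U_2-O(\rho)\bigr).
\end{aligned}
$$

By (1), $\alpha(O(\pi),O(\rho))=0$. Expanding the last term, we see that $\alpha(\sigma(\pi),\sigma(\rho))$ is the sum of a function of $\pi$ and a function of $\rho$. Therefore

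$$
\alpha\bigl(\sigma(\pi)-\sigma(\pi'),\ \sigma(\rho)-\sigma(\rho')\bigr)=0
$$

for all $\pi,\pi'\in R_1$ and $\rho,\rho'\in R_2$ with $x_e=0$. The differences $\sigma(\rho)-\sigma(\rho')$ span $\mathbb R^{U_2}$ because $R_2$ is free at $e$. Hence each column $\beta=(\alpha_{uv})_{u\in U_1}$ is a relation of $R_1$ at $e$.

In case (a), this gives $\beta=\boldsymbol0$. In case (b), we apply (1) to the partitions with $x_e=1$. Since $R_2$ is loose, $\beta$ is orthogonal to every outer class of every member of $R_1$ with $x_e=1$. Again $\beta=\boldsymbol0$. Thus $\alpha=0$.

We now have $h_1'(\pi)+h_2'(\rho)=0$ whenever $\pi\in R_1$ and $\rho\in R_2$ agree on $x_e$. Hence $h_1'$ coincides on $R_1$ with an affine function $\varphi$ of $x_e$ alone. The functions $h_1=h_1'-\varphi$ and $h_2=h_2'+\varphi$ give the decomposition.

Finally, let $h$ be valid and let $\pi$ be any partition of $X_1$. Choosing $\rho\in R_2$ with the same value of $x_e$, we obtain $h_1(\pi)=h(\pi\vee\rho)\ge0$. The argument for $h_2$ is the same. □

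We apply Lemma 2 repeatedly, attaching one inequality to each of several edges.

**Lemma 3** *Let $n\ge4$, and let $V$ be the disjoint union of $X_0$ and sets $U_e$ $(e\in D)$, where $D$ is a set of edges inside $X_0$. Let $f$ be a facet with $V(f)\subseteq X_0$. For each $e\in D$, let $g_e$ be a valid function with $V(g_e)\subseteq e\cup U_e$ whose root set $R_e$ on $e\cup U_e$ is free at $e$. If $f$ is a transitivity constraint and $a^f_e>0$, assume also that $R_e$ is loose at $e$. Define $c$ and $M$ by*

$$
M-c^\top\boldsymbol x=f(\boldsymbol x)+\sum_{e\in D}g_e(\boldsymbol x). \tag{2}
$$

*Then $z(\mathcal F\setminus\{f\},c)>M$.*

*Proof* Let $R_0$ be the root set of $f$ on $X_0$, and let $R$ be the set of common roots of $f$ and all $g_e$. Every member of $R_0$ extends to a member of $R$, since $x_e$ takes both values on each $R_e$. We claim that every $h\in I(R)$ has the form

$$
h=\mu f+\sum_{e\in D}h_e,\qquad h_e\in I(R_e), \tag{3}
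$$

where all the summands are valid if $h$ is.

We use induction on $|D|$. The case $D=\emptyset$ holds because $f$ is a facet. Otherwise fix $e=\{i,j\}\in D$, and let $R'$ be the set of common roots of $f$ and $g_d$ $(d\ne e)$ on $V\setminus U_e$. By Lemma 1(i), $x_e$ takes both values on $R'$.

Let $\beta$ be a relation of $R'$ at $e$. By the induction hypothesis, $\ell_\beta$ involves only edges inside $X_0$ or inside one of the sets $d\cup U_d$. For $w\in U_d$, one of $i$ and $j$ lies outside $d$. The edge joining it to $w$ is of neither type, so $\beta_w=0$. Thus $\beta$ is supported on $X_0$, and it is a relation of $R_0$.

If $\beta\ne\boldsymbol0$, Lemma 1(iii) shows that $f$ is a transitivity constraint on some triple $\{i,j,k\}$ with $a^f_e>0$, and that $\beta$ is supported on $k$. Such an $f$ has a root in which $i$ and $j$ are together and $k$ is apart from them. In an extension of this root to $R'$, the class of $k$ is outer and is not orthogonal to $\beta$. Hence (a) or (b) of Lemma 2 holds for $R'$ and $R_e$, and the claim follows.

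Next, $f$ does not belong to $J=\sum_{e\in D}I(R_e)$. Indeed, if $f=\sum_eh_e$, then $h_e$ has no nonzero coefficient on an edge meeting $U_e$. So $h_e$ depends only on $x_e$, and it is zero because it vanishes for both values of $x_e$.

Let $\bar{\boldsymbol x}$ be the barycenter of $R$. The function $f$ and all functions in $J$ vanish at $\bar{\boldsymbol x}$. Since $f\notin J$, there is a direction $\boldsymbol y$ such that $\boldsymbol x^\varepsilon=\bar{\boldsymbol x}+\varepsilon\boldsymbol y$ satisfies

$$
f(\boldsymbol x^\varepsilon)=-\varepsilon,\qquad h(\boldsymbol x^\varepsilon)=0\quad\text{for all } h\in J.
$$

Let $h$ be a facet other than $f$, or a nonnegativity constraint. If $h(\bar{\boldsymbol x})>0$, then $h(\boldsymbol x^\varepsilon)>0$ for small $\varepsilon>0$. Otherwise $h\in I(R)$, and all summands in (3) are valid. Since $h$ defines a facet of the polytope different from $f$, we have $\mu=0$. Thus $h\in J$ and $h(\boldsymbol x^\varepsilon)=0$.

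As $n\ge4$, each upper bound follows from two transitivity constraints different from $f$. Hence $\boldsymbol x^\varepsilon$ is feasible for $\mathcal F\setminus\{f\}$ when $\varepsilon>0$ is small. By (2), its objective value is $M+\varepsilon$. □

### 2.2 Facets other than transitivity constraints

A *copy* of a facet is its image under a permutation of $V$. The following theorem rules out local rules for every class of cutting planes.

**Theorem 1** *Let $f$ be a facet that is not a transitivity constraint, let $r=|V(f)|$, and let $n\ge r+(r-2)\binom r2$. Any weights $\hat c$ on the edges inside $V(f)$ extend to weights $c\in\mathbb R^E$ for which $f$ is indispensable in every $\mathcal S\subseteq\mathcal F$ that contains all copies of $f$.*

*Proof* Let $D$ be the set of edges $e$ inside $V(f)$ with $\hat c_e\ne a^f_e$. Choose disjoint sets $U_e$ $(e\in D)$ of $r-2$ vertices outside $V(f)$, and put $X_0=V\setminus\bigcup_eU_e$.

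By Lemma 1(ii), there is a copy of $f$ on $e\cup U_e$ whose coefficient on $e$ has the sign of $\hat c_e-a^f_e$. Let $g_e$ be its positive multiple with coefficient exactly $\hat c_e-a^f_e$ on $e$. By Lemma 1(i) and (iii), its root set is free at $e$.

Define $c$ and $M$ by (2). The only edge of $e\cup U_e$ inside $V(f)$ is $e$, so $c$ extends $\hat c$. If $\mathcal S$ contains all copies of $f$, then the right-hand side of (2) is nonnegative on its feasible region. Together with Lemma 3, this gives

$$
z(\mathcal S,c)\le M<z(\mathcal F\setminus\{f\},c)\le z(\mathcal S\setminus\{f\},c). \qquad\square
$$

### 2.3 Prescribing the signs of all weights

One might hope to do better by reading the signs of all the weights. To show that this does not help in general, we need inequalities $g_e$ that fit into a given graph of positive edges.

For a path $Q$ from $s$ to $t$, we set

$$
p_Q=\sum_{\{u,v\}\in Q}(1-x_{uv})-(1-x_{st}).
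$$

If $Q$ is $s=u_0,u_1,\dots,u_q=t$, then $p_Q$ is the sum of the transitivity constraints $1-x_{u_0u_m}-x_{u_mu_{m+1}}+x_{u_0u_{m+1}}$ for $1\le m<q$. A partition is a root of $p_Q$ exactly when one of the following holds:

- all of $Q$ lies in one class;
- $s$ and $t$ are apart, an initial segment of $Q$ lies with $s$, and the rest lies with $t$.

Let $p$ be the $(2,3)$-inequality with $S=\{s_1,s_2\}$ and $T=\{t_1,t_2,t_3\}$.

**Lemma 4** *Let $e$ be $\{s_1,t_1\}$ or $\{t_1,t_2\}$. For each $s\in S$ and $t\in T$ with $\{s,t\}\ne e$, let $Q_{st}$ be a path from $s$ to $t$ of length at least two. Suppose that the interiors of these paths are disjoint from each other and from $S\cup T$. Then the root set of $g=p+\sum p_{Q_{st}}$, on the union of $S$, $T$ and the paths, is loose at $e$.*

*Proof* Write $e=\{i,j\}$. A root of $g$ is obtained from a root of $p$ by choosing, independently for each path whose ends are apart, the edge at which it is cut. Suppose that $s$ and $t$ are apart in a root of $p$, and let $w$ be an interior vertex of $Q_{st}$. Cutting just before or just after $w$ gives two roots of $g$ that differ only in whether $w$ lies with $t$ or with $s$. We call this *switching* $w$.

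We first show freeness. By Lemma 1, the root set of $p$ is free at $e$. In particular, $x_e$ takes both values on the roots of $g$. Let $\beta$ be a relation of these roots at $e$, and extend $\sigma$ by $\sigma_i=1$ and $\sigma_j=-1$. Since $\{s,t\}\ne e$, freeness for $p$ implies that $\sigma_s-\sigma_t$ is not constant on the roots of $p$ with $x_e=0$. Take such a root with $\sigma_s\ne\sigma_t$. There $s$ and $t$ are apart, and switching an interior vertex $w$ of $Q_{st}$ changes $\beta^\top\sigma$ by $\pm\beta_w(\sigma_s-\sigma_t)$. Thus $\beta_w=0$. Consequently $\beta$ is a relation of the roots of $p$, and $\beta=\boldsymbol0$.

For looseness, we use the following roots of $p$ with $x_e=1$.

| $e$ | Roots of $p$ |
|---|---|
| $\{s_1,t_1\}$ | $\{s_1,t_1\},\{s_2,t_2\},\{t_3\}$ |
| | $\{s_1,t_1\},\{s_2,t_3\},\{t_2\}$ |
| $\{t_1,t_2\}$ | $\{s_1,t_1,t_2\},\{s_2,t_3\}$ |
| | $\{s_2,t_1,t_2\},\{s_1,t_3\}$ |
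| | $\{s_1,s_2,t_1,t_2\},\{t_3\}$ |

In both cases, the ends of each path are apart in some listed root, and at least one of their two classes is then outer. Switching $w$ changes that class by the unit vector of $w$. Hence the span of the outer classes contains the unit vectors of all interior vertices. Moreover, the outer classes in the table span $\mathbb R^{(S\cup T)\setminus e}$ in both cases. This completes the proof. □

Let $H$ be a graph on $V$. We say that $c$ *follows* $H$ on a set of edges if, on that set, $c_e>0$ for the edges of $H$ and $c_e<0$ for the others. We use a theorem of Thomas and Wollan [16]: in a $10L$-connected graph, any $L$ pairs formed from $2L$ distinct vertices can be joined by vertex-disjoint paths.

**Theorem 2** *Let $f$ be any facet, and let $r=|V(f)|$. Let $H$ be a $32r^2$-connected graph on $V$ in which any two vertices have at least $2r^2$ common non-neighbors. Any weights $\hat c$ on the edges inside $V(f)$ extend to weights $c\in\mathbb R^E$ with the following properties.*

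(i) *The weights $c$ follow $H$ on all edges not contained in $V(f)$.*

(ii) *The facet $f$ is indispensable for $c$ in every $\mathcal S\subseteq\mathcal F$ that contains $f$, the transitivity constraints and the $(2,3)$-inequalities.*

*Proof* Let $D$ be the set of edges $e$ inside $V(f)$ with $\hat c_e\ne a^f_e$. For each $e=\{i,j\}\in D$, we place a $(2,3)$-inequality on $e$ and three new vertices as follows.

- If $\hat c_e>a^f_e$, put $s_1=i$ and $t_1=j$. Choose a non-neighbor $s_2$ of $s_1$, a non-neighbor $t_2$ of $t_1$, and a common non-neighbor $t_3$ of $t_1$ and $t_2$.
- If $\hat c_e<a^f_e$, put $t_1=i$ and $t_2=j$. Choose a common non-neighbor $t_3$ of $t_1$ and $t_2$, any vertex $s_1$, and a non-neighbor $s_2$ of $s_1$.

Let $Z$ consist of $V(f)$ and all the chosen vertices. Since $r+3\binom r2<2r^2$, the chosen vertices can be taken distinct and outside $V(f)$, and $|Z|<2r^2$.

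Lemma 4 requires $L\le6\binom r2<3r^2$ paths in total, all with ends in $Z$. The minimum degree of $H$ is at least $32r^2>|Z|+2L$, so we can assign to the $2L$ path ends distinct neighbors outside $Z$. The graph $H-Z$ is $30r^2$-connected. By [16], it contains disjoint paths joining these neighbors in the required pairs. We thus obtain all the required paths in $H$, with nonempty interiors that are disjoint from each other and from $Z$.

Let $U_e$ consist of the three new vertices and the path interiors belonging to $e$, and put $X_0=V\setminus\bigcup_eU_e$. Let $g_e$ be $|\hat c_e-a^f_e|$ times the function $g$ of Lemma 4. Define $c$ and $M$ by (2). Then $c$ extends $\hat c$. On the edges not contained in $V(f)$, the weights are as follows.

- They are positive on the path edges, which belong to $H$.
- They are negative inside the sets $S$ and $T$, on pairs that were chosen to be non-edges of $H$.
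- They are zero elsewhere, because $p_{Q_{st}}$ cancels the coefficient of $p$ on $\{s,t\}$.

Let $\mathcal S_0$ consist of $f$, the transitivity constraints and the $(2,3)$-inequalities. Each $g_e$ is a nonnegative combination of members of $\mathcal S_0$. Hence Lemmas 3 and 4 give

$$
z(\mathcal S_0,c)\le M<z(\mathcal F\setminus\{f\},c).
$$

The two values of $z$ are continuous in $c$. The strict inequality between them therefore survives when the zero weights on the edges not contained in $V(f)$ are replaced by sufficiently small weights of the signs prescribed by $H$. This yields (i). For $\mathcal S_0\subseteq\mathcal S\subseteq\mathcal F$, we then have

$$
z(\mathcal S,c)\le z(\mathcal S_0,c)<z(\mathcal F\setminus\{f\},c)\le z(\mathcal S\setminus\{f\},c),
$$

which is (ii). □

In particular, no transitivity constraint is locally redundant for large $n$ once the $(2,3)$-inequalities are present.

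### 2.4 Transitivity constraints in the presence of other cutting planes

The rule of [12] also fails in many relaxations without $(2,3)$-inequalities.

**Theorem 3** *Let $r\ge4$ and $n\ge2r-1$. Let $\mathcal S\subseteq\mathcal F$ be closed under taking copies and contain the transitivity constraints. Suppose that every member of $\mathcal S$ has at most $r$ vertices, and that some $g\in\mathcal S$ with exactly $r$ vertices has two negative coefficients at one vertex. Then there are weights $c$ for which a transitivity constraint with three negative weights is indispensable in $\mathcal S$.*

*Proof* Write $\boldsymbol a=\boldsymbol a^g$, and choose distinct $j,i,i'$ with $a_{i'j}\le a_{ij}<0$. Let $g'$ be a copy of $g$ with $V(g)\cap V(g')=\{j\}$, in which $j$ is fixed and $i,i'$ are mapped to $k,k'$. Put $U_2=V(g')\setminus\{j\}$ and $U_1=V\setminus V(g')$. For $u\in U_1$ and $v\in U_2$, let

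$$
\tau_{uv}=1-x_{uj}-x_{vj}+x_{uv}.
$$

Set $f=\tau_{ik}$, take $\Lambda>1/|a_{ij}|$, and define $c$ and $M$ by

$$
M-c^\top\boldsymbol x=f+\Lambda(g+g').
$$

Then $c_{ij}$, $c_{jk}$ and $c_{ik}$ are negative, and $z(\mathcal S,c)\le M$. Let $R$ be the set of common roots of $f$, $g$ and $g'$. These are the common roots of $g$ and $g'$ in which $i$ or $k$ lies with $j$.

We first describe $I(R)$. In this proof, an outer class is one that avoids $j$. The outer classes of the roots of $g'$ on $U_2\cup\{j\}$ span $\mathbb R^{U_2}$. Otherwise some nonzero function $\sum_v\beta_v(1-x_{vj})$ would be a multiple of $g'$, contrary to Lemma 1(ii). The same holds for $g$ and $U_1$.

Let $h\in I(R)$, and let $\alpha_{uv}=-a^h_{uv}$ for $u\in U_1$ and $v\in U_2$. A root of $g$ with $x_{ij}=1$ can be combined with any root of $g'$. Merging outer classes as in (1), we obtain $\alpha(C,\cdot)=0$ for each outer class $C$ of such a root of $g$. Symmetrically, $\alpha(\cdot,B)=0$ for each outer class $B$ of a root of $g'$ with $x_{jk}=1$.

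On a partition, $\tau_{uv}$ equals 0 if $u$ or $v$ lies with $j$, and $1+x_{uv}$ otherwise. Hence $\sum\alpha_{uv}\tau_{uv}$ vanishes on $R$. Subtracting it from $h$ leaves the sum of a function on $U_1\cup\{j\}$ and a function on $U_2\cup\{j\}$. These are constant on the roots of $g$ and $g'$, respectively, and the constants add up to zero. Thus

$$
h=\mu g+\mu'g'+\sum_{u,v}\alpha_{uv}\tau_{uv}. \tag{4}
$$

Now define a direction $\boldsymbol y$, supported on the edges between $U_1$ and $U_2$, by

$$
y_{uv}=[u=i']+[v=k']-[u=i\text{ and }v=k],
$$

where $[\cdot]$ is 1 if the condition holds and 0 otherwise. We show that every $h\in\mathcal S\cap I(R)$ other than $f$ has a nonnegative derivative $\sum\alpha_{uv}y_{uv}$ along $\boldsymbol y$. This is clear if $\alpha=0$, so let $\alpha\ne0$.

Suppose that $\mu=\mu'=0$. Evaluating (4) on the partition $\{u\},\{v\},V\setminus\{u,v\}$ gives $\alpha_{uv}\ge0$. The facet $h$ is therefore a single $\tau_{uv}$ with $(u,v)\ne(i,k)$, and $y_{uv}\ge0$.

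Suppose that $\mu\ne0$; the case $\mu'\ne0$ is symmetric. Inside $U_1$, the coefficients of $h$ are those of $\mu g$. By Lemma 1(ii), $V(h)$ contains $V(g)\setminus\{j\}$. It also contains some $v\in U_2$, because $\alpha\ne0$. Since $|V(h)|\le r$, we have

$$
V(h)=(V(g)\setminus\{j\})\cup\{v\}.
$$

In particular, $\mu'=0$, the matrix $\alpha$ is supported on the column $v$, and $h$ has no nonzero coefficient at $j$. By (4), the last condition means that $\alpha_{uv}=-\mu a_{uj}$ for all $u\in U_1$ and that $\sum_ua_{uj}=0$. Also $\mu>0$, since $h=\mu g$ on the partitions in which $v$ lies with $j$. The derivative is then

$$
-\mu\sum_ua_{uj}y_{uv}=\mu\bigl(-a_{i'j}+[v=k]\,a_{ij}\bigr)\ge0.
$$

Let $\bar{\boldsymbol x}$ be the barycenter of $R$. For small $\varepsilon>0$, the point $\bar{\boldsymbol x}+\varepsilon\boldsymbol y$ satisfies every member of $\mathcal S\setminus\{f\}$, and hence the upper bounds. It is nonnegative, because only $x_{ik}$ decreases and $\bar x_{ik}>0$ by Lemma 1(i). Its objective value is $M+\varepsilon$. □

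Theorem 3 applies, for instance, to the 2-partition facets with at most $r$ vertices, and to the set of all facets with at most $r$ vertices.

For a given pool of cuts, the reduction is easy to repair. The argument is the shortest-path argument of [12]; see [13] for related results on side constraints.

**Proposition 1** *Add any set of linear inequalities to $(\overline{\mathrm P})$. Let $F$ consist of the edges that have nonnegative weight or a negative coefficient in some added inequality. Then removing all constraints $x_{ij}+x_{jk}-x_{ik}\le1$ of $(\overline{\mathrm P})$ with $\{i,j\},\{j,k\}\notin F$ does not change the set of optimal solutions.*

*Proof* Let $\boldsymbol x$ be feasible for the reduced problem, and put $\boldsymbol d=\boldsymbol1-\boldsymbol x$. Let $d'_{uv}$ be the minimum of 1 and the $\boldsymbol d$-distance between $u$ and $v$ in $(V,F)$. Applying the remaining transitivity constraints along a path gives $\boldsymbol d\le\boldsymbol d'$, with equality on $F$.

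The point $\boldsymbol x'=\boldsymbol1-\boldsymbol d'$ satisfies the bounds and all transitivity constraints. It arises from $\boldsymbol x$ by decreasing variables outside $F$, so it satisfies the added inequalities as well. Its objective value is strictly larger unless $\boldsymbol x'=\boldsymbol x$. □

## 3 Examples

We illustrate the results in three settings.

The first is a small instance on which the rule of [12] loses part of the benefit of cutting planes. Let $V=\{i,i',s,j,k,k',s'\}$, with the following weights and weight 0 on all other edges.

| Weight | Edges |
|---|---|
| $2$ | $si,\ si',\ sj,\ s'k,\ s'k',\ s'j$ |
| $-2$ | $ii',\ ji',\ kk',\ jk'$ |
| $-1$ | $ij,\ jk,\ ik$ |

This is the construction of Theorem 3 with $\Lambda=2$, for the $(1,3)$-inequalities with centers $s$ and $s'$. With all $(1,3)$-inequalities added, $(\overline{\mathrm P})$ has value 5, attained by the partition $\{i,j,k,s,s'\},\{i'\},\{k'\}$. The value exceeds 5 as soon as $x_{ij}+x_{jk}-x_{ik}\le1$ is removed. All the rules quoted in Sect. 1 remove this constraint.

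The second setting is that of sparse positive graphs. For $(1,m)$-inequalities with $m\ge3$, much less connectivity is needed than in Theorem 2. Let $H$ be $m$-connected, and let $f$ be such an inequality with center $s$ whose set $T$ is independent in $H$. By the fan version of Menger's theorem, $H$ contains paths $Q_t$ from $s$ to the vertices $t\in T$ that share only $s$.

For each $Q_t$ of length at least two, take $g_{\{s,t\}}=p_{Q_t}$. Its root set is free at $\{s,t\}$, since switching an interior vertex changes exactly one entry of $\sigma$. Lemma 3 and the perturbation in the proof of Theorem 2 now give weights that follow $H$ on all edges and make $f$ indispensable in every relaxation containing $f$ and the transitivity constraints.

Suppose, for example, that $H$ is cubic and 3-connected. The rule of [12] keeps at most $3n(n-2)$ transitivity constraints in $(\overline{\mathrm P})$. In contrast, a sign-based rule that preserves the bound of the relaxation with $(1,3)$-inequalities must keep all but $O(n^3)$ of these $4\binom n4$ inequalities.

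The third setting is that of independent random signs, which is the model analyzed in [10]. Let each edge belong to $H$ with a fixed probability $\theta\in(0,1)$. By Hoeffding's inequality, with probability tending to 1, any two vertices have at least $\theta^2n/2$ common neighbors and at least $(1-\theta)^2n/2$ common non-neighbors. The first property implies that $H$ has connectivity at least $\theta^2n/2$. Hence Theorem 2 applies simultaneously to all facets with

$$
|V(f)|\le\tfrac18\min\{\theta,1-\theta\}\sqrt n.
$$

For almost all sign patterns, then, a sign-based rule cannot safely discard a single facet of this size from a relaxation containing the transitivity constraints and the $(2,3)$-inequalities.

## 4 Concluding remarks

In this study, we showed that local redundancy is peculiar to transitivity constraints. For large $n$, no other class of facets admits a local rule in any relaxation that is made of facets and contains the whole class. The transitivity constraints lose their own local rules once the $(2,3)$-inequalities are added. These statements concern linear programming bounds, and they do not affect the exactness of the reduced integer programs in [10,11,12,15].

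Two questions remain open. The first is whether some permutation-invariant set of facets, strictly larger than the set of transitivity constraints, keeps the rule of [12] valid for all large $n$. By Theorem 2, such a set cannot contain the $(2,3)$-inequalities. By Theorem 3, either its facets have unbounded size, or the negative coefficients of each of its largest facets form a matching.

The second concerns rules that use more information. Our constructions choose the magnitudes of the weights on the edges leaving $V(f)$. They therefore leave room for rules that read these magnitudes, and any useful screening of cutting planes on well-connected instances will have to look at such data.
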